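# The number of local minimizers of a quadratic second-order cone program and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many strict local minimizers a nonconvex quadratic second-order cone program with $n$ variables and $l$ cones can have. For $l=1$, the maximum is two in every dimension. For $2\le l\le n$, it lies between $(n/(22l))^l$ and $(11n/l)^l$. The lower bound comes from maximizing the Euclidean norm over an intersection of $l$ ellipsoids. The points that we count satisfy nondegeneracy, strict complementarity and the weak second-order sufficient condition, so they survive small perturbations of the data. In particular, the worst-case number of strict local minimizers of the Celis–Dennis–Tapia subproblem has order $n^2$. For fixed $l\ge2$, the same examples show that the largest number of connected components of a compact intersection of $l+1$ real quadrics in $\mathbb R^n$ has order $n^l$.

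*Keywords:* quadratic second-order cone programming; local minimizer; sensitivity; CDT subproblem; intersection of quadrics

*MSC 2020:* 90C20, 90C26, 90C31, 14P25

## 1. Introduction

We split a vector as $z=(z_{(1)};\bar z)$, with $z_{(1)}$ its first entry, and write

$$\mathcal K_i=\{z\in\mathbb R^{m_i}\mid z_{(1)}\ge\|\bar z\|\},\qquad i=1,\dots,l,$$

for second-order cones. If $m_i=1$, then $\mathcal K_i$ is the half-line. A quadratic second-order cone program (QSOCP) has the form

$$
\begin{aligned}
\min_{d\in\mathbb R^n}\quad & f(d)=b^\top d+\tfrac12d^\top Hd\\
\text{s.t.}\quad & Cd+c=0,\\
& A_id+a_i\in\mathcal K_i,\quad i=1,\dots,l,
\end{aligned}\tag{1.1}
$$

where $H$ is symmetric and may be indefinite. Convex problems of this form are the subproblems of the SQP-type method of Kato and Fukushima [7].

Zhao, Fu and Chen [16] proved a sensitivity theorem for (1.1). They assume a constraint qualification, uniqueness of the multiplier, strict complementarity and a weak second-order sufficient condition. A local minimizer with these properties lies on a branch of solutions that is differentiable in all the data. The weak condition includes the curvature of the cones, so it can hold even when $H$ is negative definite. Their theorem treats one branch at a time, which leads us to ask how many branches one problem can carry.

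Let $N(n,l)$ be the largest number of strict local minimizers of (1.1), over all cone dimensions and all data. For a ball constraint, Martínez [9] showed that there is at most one local nonglobal minimizer. Wang, Song and Xia [15] studied the corresponding question for one general quadratic constraint. Two ball-type constraints give the Celis–Dennis–Tapia (CDT) subproblem [2]. Its local solutions were studied by Chen and Yuan [3], and its complexity by Bienstock [1].

Nie and Ranestad [11] showed that a generic quadratic function has $2^j\binom nj$ complex critical points on an intersection of $j$ generic quadrics. This number need not reflect the number of minimizers: a ball constraint allows $2n$ critical points but only two strict local minimizers. Direct sums of such problems give $2^l$ minimizers. We know of no earlier example with a fixed number of convex quadratic or second-order cone constraints in which the number grows with $n$. The closest result known to us is due to Degtyarev, Itenberg and Kharlamov [4]. Using plane curves, they showed that the largest number of components of a regular intersection of three real quadrics in projective $n$-space has order $n^2$. Their quadrics are not required to be convex.

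We prove that $N(n,1)=2$, whereas

$$\Big(\frac{n}{22\,l}\Big)^l\le N(n,l)\le\Big(\frac{11\,n}{l}\Big)^l\qquad\text{for }2\le l\le n.\tag{1.2}$$

Thus, from two cones on, the complex count is attained by real local minimizers, up to an absolute constant factor per cone. These minimizers can be chosen to satisfy all the assumptions of [16].

The main work is the lower bound. The dual function of one convex quadratic constraint can imitate $\frac23u^{3/2}$ to high order while leaving room for a small polynomial perturbation. The conjugate of $\frac23u^{3/2}$ is a cubic on the positive axis. This lets us chain constraints so that each one multiplies the number of oscillations of a value function. We close the chain, without losing a factor, by means of the function $\lambda_1\lambda_2-\log(\lambda_1\lambda_2)$, which is minimal along a hyperbola. Two of our tools are classical: Gauss quadrature, used for secular equations by Golub and von Matt [5], and composition of Chebyshev polynomials.

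Section 2 collects the tools. The counting theorem is proved in Section 3 and applied in Section 4. Section 5 contains final remarks, and the appendix supplies two approximation arguments.

## 2. Notations and preliminaries

We denote the feasible set of (1.1) by $X$. A *sublevel set* is a set $\{d\in X\mid f(d)\le\gamma\}$. We put $R_i=\operatorname{diag}(1,-I_{m_i-1})$ and write $\operatorname{bd}^+(\mathcal K_i)$ for the boundary of $\mathcal K_i$ without the origin. An *ellipsoid* is a set $\{d\mid \|G d+g\|\le\varrho\}$ with $G$ nonsingular and $\varrho>0$. The Chebyshev polynomial of degree $k$ is $\mathrm{Ch}_k$.

Consider a function

$$L(x,\lambda)=x^\top G(\lambda)x+2g(\lambda)^\top x-h(\lambda),\qquad x\in\mathbb R^s,$$

where $G,g,h$ are affine in $\lambda$ and every $\partial G/\partial\lambda_i$ is positive semidefinite. Then $L=q_0+\sum_i\lambda_iq_i$, where the $q_i$ are polynomials in $x$ of degree at most two, and $q_i$ is convex for $i\ge1$. We call

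$$\Phi(\lambda)=-\min_xL(x,\lambda)=g(\lambda)^\top G(\lambda)^{-1}g(\lambda)+h(\lambda)$$

a *dual function of size $s$*. Its domain is the open convex set $\{\lambda>0\mid G(\lambda)\succ0\}$. There it is smooth and convex, and

$$\frac{\partial\Phi}{\partial\lambda_i}(\lambda)=-q_i(x(\lambda)),\qquad x(\lambda)=-G(\lambda)^{-1}g(\lambda).\tag{2.1}$$

Positive multiples and sums of dual functions are dual functions, and sizes add. Affine functions have size zero. If $\beta$ is affine, $\tau>0$ and $\sigma\in\mathbb R$, then

$$\frac{\beta(\lambda)^2}{\tau+\lambda_i},\qquad \frac{\beta(\lambda)^2\lambda_2}{\lambda_1\lambda_2-\sigma^2},\qquad \frac14(\lambda_1+\lambda_2)^2\tag{2.2}$$

are dual functions of sizes $1$, $2$ and $1$. They come, respectively, from

$$(\tau+\lambda_i)x^2+2\beta x,\qquad \lambda_1x_1^2+2\sigma x_1x_2+\lambda_2x_2^2+2\beta x_1,\qquad x^2+(\lambda_1+\lambda_2)x.$$

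**Proposition 2.1.** *The following statements hold.*

(1) *Let $F$ and $F_r$, $r>0$, be convex functions on open convex sets $\Omega$ and $\Omega_r$. Suppose that each $y\in\Omega$ belongs to $\Omega_r$ for all small $r$, and that $F_r(y)\to F(y)$ as $r\downarrow0$. If the set of minimizers of $F$ is nonempty and compact, then so is that of $F_r$ for small $r$, and $\min F_r\to\min F$.*

(2) *Let $\varphi(u)=\frac23u^{3/2}$ or $\varphi(u)=-\log u$, and let $p\ge1$. There are an affine function $\ell$, distinct numbers $\tau_i>0$ and numbers $\omega_i>0$ such that*

$$\ell(u)+\sum_{i=1}^p\frac{\omega_i}{\tau_i+u}=\varphi(u)+O(|u-1|^{2p+2})\quad\text{as }u\to1.$$

(3) *Fix distinct numbers $\tau_1,\dots,\tau_p>0$. Let $\psi$ be holomorphic on the disc $|u-1|<\frac12$, real on the real axis, and bounded in modulus by $\eta$. Then there are real numbers $e_i=O(\eta)$ such that, on the disc,*

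$$\sum_{i=1}^p\frac{e_i}{\tau_i+u}=\psi(u)+O(\eta|u-1|^p).$$

*The implied constants depend only on $\tau_1,\dots,\tau_p$.*

*Proof.* (1) Choose a compact convex set $B\subset\Omega$ whose interior contains all minimizers of $F$. Choose a polytope in $\Omega$ whose interior contains $B$. For small $r$ this polytope lies in $\Omega_r$. Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets [12, Theorem 10.8], so $F_r\to F$ uniformly on $B$. Hence $\min_BF_r<\min_{\partial B}F_r$ for small $r$. By convexity, $F_r>\min_BF_r$ outside $B$, and the assertion follows.

Statements (2) and (3) are proved in the appendix. $\square$

## 3. The number of local minimizers of QSOCP

Let $d^*$ be a local minimizer of (1.1), and put $s_i^*=A_id^*+a_i$. We recall the hypotheses of [16].

**Assumptions (A)**

(A1) The MFCQ condition holds at $d^*$, and there is exactly one pair $(\zeta^*,\mu^*)$ with

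$$b+Hd^*=C^\top\zeta^*+\sum_iA_i^\top\mu_i^*,\qquad \mu_i^*\in\mathcal K_i,\qquad \mu_i^{*\top}s_i^*=0.$$

(A2) For every nonzero critical direction $v$ we have $v^\top(H+\mathcal H)v>0$, where

$$\mathcal H=-\sum_{s_i^*\in\operatorname{bd}^+(\mathcal K_i)}\frac{(\mu_i^*)_{(1)}}{(s_i^*)_{(1)}}A_i^\top R_iA_i .$$

(A3) $\mu_i^*+s_i^*\in\operatorname{int}(\mathcal K_i)$ for all $i$.

**Remark 3.1.** Suppose that there are no equality constraints and that the $i$th constraint is

$$q_i(d)=\tfrac12\big(\|G_id+g_i\|^2-\varrho_i^2\big)\le0,\qquad \varrho_i>0.$$

Its conic form is $s_i=(\varrho_i;G_id+g_i)\in\mathcal K_i$. The usual multipliers $\lambda_i\ge0$ correspond bijectively to the conic multipliers through $\mu_i=\lambda_iR_is_i$, and $\mathcal H=\sum_i\lambda_iG_i^\top G_i$. Thus linear independence of the active gradients, strict complementarity and the usual second-order sufficient condition for the constraints $q_i\le0$ imply Assumptions (A). They also imply constraint nondegeneracy.

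Our main result is the following.

**Theorem 3.1.** *Let $n,l\ge1$.*

(1) $N(n,1)=2$.

(2) *$N(n,l)\le2^l\binom{n+l}{l}$. The same bound holds for the number of bounded connected components of any sublevel set of (1.1).*

(3) *Let $l\ge2$, $k\ge1$ be integers and let*

$$n\ge(l+2)(3k+2)+2.\tag{3.1}$$

*There are ellipsoids $E_1,\dots,E_l\subset\mathbb R^n$ such that the problem*

$$\min\ -\tfrac12\|d\|^2\quad\text{s.t.}\quad d\in E_1\cap\dots\cap E_l\tag{3.2}$$

*has at least $k^l$ strict local minimizers satisfying constraint nondegeneracy and Assumptions (A). Moreover, one of its sublevel sets has at least $k^l$ connected components.*

(4) *The estimate (1.2) holds.*

**Remark 3.2.** Statement (1) is elementary and close to [9], [15]. Statement (2) combines the count of [11] with a standard perturbation argument. The principal new statement is (3). By [16, Theorem 3.1], each of its $k^l$ minimizers continues to a differentiable branch of stationary points satisfying (A2). Hence there are at least $k^l$ strict local minimizers on an open set of data.

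We prepare the proof with two lemmas. Fix $k\ge1$ and put $p=3k+2$.

Say that a finite sequence of convex functions *alternates* if each has a nonempty compact set of minimizers, and the minimum values are nonzero and have alternating signs.

Let $\Psi(u,z)$ be a dual function whose domain is the open positive orthant. Here $u$ is its first variable, and $z$ collects the other variables, if any. For $T\in\mathbb R$, put

$$\Psi^T(u,z)=\Psi(u,z)-uT+\tfrac13T^3.$$

We call $\Psi$ *$J$-oscillating* if there are $T_0<\dots<T_J$ such that $\Psi^{T_0},\dots,\Psi^{T_J}$ alternates. In that case, define

$$\chi=\frac{T_0+T_J}2+\frac{T_J-T_0}2\,\mathrm{Ch}_k,\qquad M(\theta,u,z)=\Psi(u,z)-u\chi(\theta)+\tfrac13\chi(\theta)^3.\tag{3.3}$$

The polynomial $\chi$ maps $[-1,1]$ onto $[T_0,T_J]$ in $k$ monotone pieces. So the preimage of $\{T_0,\dots,T_J\}$ in $[-1,1]$ consists of points $\theta_0<\dots<\theta_{kJ}$, and consecutive points have consecutive images. Therefore

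$$M(\theta_0,\cdot),\dots,M(\theta_{kJ},\cdot)\quad\text{alternates.}\tag{3.4}$$

**Lemma 3.1.** *For every $j\ge1$ there is a $2k^j$-oscillating dual function of $j$ variables of the form*

$$\Psi(u,z)=\alpha u+\sum_{i=1}^p\frac{\beta_i(z)^2}{\tau_i+u}+\Psi_0(z).\tag{3.5}$$

*Here $\alpha\in\mathbb R$, $\tau_i>0$, the $\beta_i$ are affine, and $\Psi_0$ is a dual function of size $(j-1)p$ on the open positive orthant. For $j=1$, the $\beta_i$ and $\Psi_0$ are constants.*

*Proof.* We use induction on $j$. At every stage we have a function

$$M(\theta,z)=P_0(\theta)+z_1P_1(\theta)+\widetilde\Psi(z),\qquad z\in\mathbb R^{j-1},\ z>0,$$

with the following properties:

- $P_0$ and $P_1$ are polynomials of degree less than $p$;
- $\widetilde\Psi$ is a dual function of size $(j-1)p$;
- there are $\theta_0<\dots<\theta_J$, with $J=2k^j$, such that the functions $M(\theta_\nu,\cdot)$ alternate.

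For $j=1$ there is no variable $z$. We take $M=P_0=\mathrm{Ch}_{2k}$, omit the other terms, and let the $\theta_\nu$ be the extremal points of $\mathrm{Ch}_{2k}$ in $[-1,1]$. For $j\ge2$ we apply (3.3) and (3.4) to the function obtained at stage $j-1$, and denote all its variables by $z$.

Take $\ell,\tau_i,\omega_i$ from Proposition 2.1(2) for $\varphi(u)=\frac23u^{3/2}$. Let $r>0$ be small and put $\varepsilon=r^{2p-1}$. On the disc $|u-1|<\frac12$, the polynomials $\varepsilon P_0((u-1)/r)$ and $\varepsilon P_1((u-1)/r)$ are $O(r^p)$. By Proposition 2.1(3), there are $e_i,e_i'=O(r^p)$ such that, for $u-1=O(r)$,

$$
\begin{aligned}
\sum_{i=1}^p\frac{2\sqrt{\omega_i}\,e_i}{\tau_i+u}&=\varepsilon P_0\Big(\frac{u-1}r\Big)+O(r^{2p}),\\
\sum_{i=1}^p\frac{2\sqrt{\omega_i}\,e_i'}{\tau_i+u}&=\varepsilon P_1\Big(\frac{u-1}r\Big)+O(r^{2p}).
\end{aligned}
$$

Define

$$\Psi_r(u,z)=\ell(u)+\sum_{i=1}^p\frac{(\sqrt{\omega_i}+e_i+e_i'z_1)^2}{\tau_i+u}+\varepsilon\widetilde\Psi(z).$$

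This is a dual function of the form (3.5). Expand the squares. For fixed $z$, the terms $(e_i+e_i'z_1)^2$ are $O(r^{2p})=o(\varepsilon)$. Hence, for $u-1=O(r)$,

$$\Psi_r(u,z)=\tfrac23u^{3/2}+\varepsilon M\Big(\frac{u-1}r,z\Big)+o(\varepsilon).\tag{3.6}$$

Fix $\theta,\xi\in\mathbb R$, and put

$$T=\sqrt{1+r\theta},\qquad u=T^2+\sqrt\varepsilon\,\xi.$$

Since $\sqrt\varepsilon=o(r)$, we have $(u-1)/r\to\theta$. The function $\frac23u^{3/2}-uT+\frac13T^3$ and its derivative in $u$ vanish at $u=T^2$. Its second derivative is $\frac12u^{-1/2}$, which tends to $\frac12$. So (3.6) gives

$$\varepsilon^{-1}\Psi_r^T\big(T^2+\sqrt\varepsilon\,\xi,\ z\big)\longrightarrow\tfrac14\xi^2+M(\theta,z)\qquad(r\downarrow0).$$

The left-hand side is convex in $(\xi,z)$. Apply Proposition 2.1(1) for each of the finitely many values $\theta=\theta_\nu$. For small $r$, the functions $\Psi_r^{T_\nu}$ with $T_\nu=\sqrt{1+r\theta_\nu}$ alternate. We fix such an $r$ and take $\Psi=\Psi_r$. $\square$

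The function in Lemma 3.1 oscillates only after a cubic has been added. The next lemma realizes the cubic and gains one more factor $k$, at the cost of one more constraint.

**Lemma 3.2.** *Let $l\ge2$, let (3.1) hold, and put $J=2k^l$. There are polynomials $q_0,\dots,q_l$ of degree at most two in $(t,x)\in\mathbb R\times\mathbb R^{n-1}$, with $q_1,\dots,q_l$ convex and $\partial q_1/\partial x_1\equiv1$, that have the following property. There are numbers $t_0<\dots<t_J$, points $x^\nu$ and vectors $\lambda^\nu>0$ such that, with $\gamma_\nu=q_0(t_\nu,x^\nu)$,*

(i) *$q_i(t_\nu,x^\nu)=0$ for $i=1,\dots,l$;*

(ii) *$q_0(t_\nu,x)+\sum_{i=1}^l\lambda_i^\nu q_i(t_\nu,x)\ge\gamma_\nu$ for all $x$;*

(iii) *the numbers $\gamma_\nu+1$ are nonzero and have alternating signs.*

*Proof.* Take $\Psi$ from Lemma 3.1 with $j=l-1$, written as in (3.5), and take $\chi,M$ from (3.3). By (3.4), there are $\theta_0<\dots<\theta_J$ for which the functions $M(\theta_\nu,\cdot)$ alternate. Choose a polynomial $P$ of degree $k+1$ with $P'=\alpha-\chi$, and put $Q=\frac13\chi^3$. For small $r>0$, let

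$$\varepsilon=r^{3k+2}=r^p,\qquad\rho=r^{2k+1}.$$

Then

$$\rho^2=o(\varepsilon),\qquad\varepsilon=o(\rho),\qquad\sqrt\varepsilon=o(r).\tag{3.7}$$

*Construction of the dual function.* Put

$$\vartheta_1=\frac{\lambda_1-1}r,\qquad\vartheta_2=\frac{\lambda_2^{-1}-1}r,$$

and

$$\psi_1(\lambda_1)=\frac{\varepsilon r}\rho P(\vartheta_1)+\varepsilon Q(\vartheta_1),\qquad\psi_2(\lambda_2)=-\frac{\varepsilon r}\rho P(\vartheta_2).$$

We have $\varepsilon r/\rho=r^{k+2}$, $\deg P=k+1$ and $\deg Q=3k$. Hence both $\psi_i$ are holomorphic and $O(r)$ on the disc of radius $\frac12$ about $1$.

Apply Proposition 2.1(2) to $-\log$, and then Proposition 2.1(3) to $\psi_i$ with the same poles. The resulting changes of the residues are $O(r)$, so the residues stay positive for small $r$. We obtain dual functions $F_1(\lambda_1)$ and $F_2(\lambda_2)$, each of size $p$, such that

$$F_i(\lambda_i)=-\log\lambda_i+\psi_i(\lambda_i)+O(r^{p+1})\qquad\text{for }\lambda_i-1=O(r).\tag{3.8}$$

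For $\lambda=(\lambda_1,\lambda_2,z)\in\mathbb R^l$, define

$$
\Phi(\lambda)=\tfrac14(\lambda_1+\lambda_2)^2+F_1(\lambda_1)+F_2(\lambda_2)
+\varepsilon\rho\sum_{i=1}^p\frac{\beta_i(z)^2\lambda_2}{\lambda_1\lambda_2-1+\rho\tau_i}+\varepsilon\Psi_0(z).
$$

By (2.2), with $\sigma^2=1-\rho\tau_i$, this is a dual function of size

$$1+2p+2p+(l-2)p=(l+2)p+1\le n-1.$$

Its domain is $\{\lambda>0\mid\lambda_1\lambda_2>1-\rho\min_i\tau_i\}$.

Let $L(x,\lambda)$ be the corresponding Lagrangian, with $x_1$ the variable that produces $\frac14(\lambda_1+\lambda_2)^2$. If necessary, add squares of new variables to $L$, so that $x\in\mathbb R^{n-1}$. Define the polynomials $q_i$ by

$$q_0(t,x)+\sum_{i=1}^l\lambda_iq_i(t,x)=L(x,\lambda)-t^2+t(\lambda_1-\lambda_2).\tag{3.9}$$

Then $q_1,\dots,q_l$ are convex and $\partial q_1/\partial x_1\equiv1$. For fixed $t$, the negative of the minimum of (3.9) over $x$ is the convex function

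$$\Phi_t(\lambda)=\Phi(\lambda)+t^2-t(\lambda_1-\lambda_2).$$

*The limit as $r\downarrow0$.* Fix $\theta\in\mathbb R$, and put $\kappa=1+r\theta$ and $t=\frac12(\kappa-\kappa^{-1})$. Make the affine change of variables

$$\lambda_1=\kappa\big(1+\sqrt\varepsilon\,\xi+\rho u\big),\qquad\lambda_2=\kappa^{-1}\big(1-\sqrt\varepsilon\,\xi\big).$$

Now fix $\xi\in\mathbb R$, $u>0$ and $z>0$, and write $w=\lambda_1\lambda_2$. By (3.7),

$$w=1+\rho u+o(\rho),\qquad \lambda_i=1+O(r),\qquad\vartheta_1,\vartheta_2\to\theta.$$

In particular, $\lambda$ lies in the domain of $\Phi$ for small $r$. We evaluate the terms of $\Phi_t$ in three groups.

First, since $\rho=o(\sqrt\varepsilon)$,

$$
\tfrac14(\lambda_1+\lambda_2)^2+t^2-t(\lambda_1-\lambda_2)
=w+\Big(t-\frac{\lambda_1-\lambda_2}2\Big)^2
=w+\varepsilon\xi^2+o(\varepsilon).
$$

Second,

$$\vartheta_1-\vartheta_2=\frac{w-1}{r\lambda_2}=\frac\rho r\big(u+o(1)\big).$$

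So (3.8) and the mean value theorem give

$$F_1(\lambda_1)+F_2(\lambda_2)=-\log w+\varepsilon\big(uP'(\theta)+Q(\theta)\big)+o(\varepsilon).$$

Third,

$$\frac{\rho\lambda_2}{w-1+\rho\tau_i}\longrightarrow\frac1{u+\tau_i}.$$

Finally, $w-1-\log w=O(\rho^2)=o(\varepsilon)$. Adding these relations and using (3.3), (3.5) and $P'=\alpha-\chi$, we obtain

$$\varepsilon^{-1}\big(\Phi_t(\lambda)-1\big)\longrightarrow\xi^2+M(\theta,u,z).\tag{3.10}$$

*Conclusion.* The left-hand side of (3.10) is convex in $(\xi,u,z)$. Let $t_\nu$ be the value of $t$ for $\theta=\theta_\nu$. These values increase with $\nu$. By Proposition 2.1(1), we can fix $r$ so small that each $\Phi_{t_\nu}$ has a minimizer $\lambda^\nu$ in its open domain, and the numbers $\Phi_{t_\nu}(\lambda^\nu)-1$ are nonzero with alternating signs.

Let $x^\nu$ minimize (3.9) at $(t_\nu,\lambda^\nu)$. Since $\nabla\Phi_{t_\nu}(\lambda^\nu)=0$, formula (2.1) gives (i). Hence $\gamma_\nu=-\Phi_{t_\nu}(\lambda^\nu)$, which gives (ii) and (iii). $\square$

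*Proof of Theorem 3.1.* We prove the four statements in turn.

*Part 1.* The function $-d_1^2+\sum_{i\ge2}d_i^2$ has two strict local minimizers on the unit ball. So $N(n,1)\ge2$.

Suppose that a problem with one cone has three strict local minimizers. They are not collinear. Otherwise the middle one would make $f$ strictly convex on their line, and the outer two could not be local minimizers.

Restrict the problem to the plane through the three points. There the feasible set is closed and convex and has an interior point. A strict local minimizer in its interior would make $f$ strictly convex on the plane, which is again impossible. So all three points lie on the boundary curve $\Gamma$.

On the plane, put $s=A_1d+a_1$ and $F=s_{(1)}^2-\|\bar s\|^2$. If $F\equiv0$, the feasible set is $\{s_{(1)}\ge0\}$, and $\Gamma$ is a line. Otherwise $\Gamma$ lies in the conic $F=0$. There are therefore two cases.

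In the first case, the feasible set is a half-plane, a strip or a wedge. Then $\Gamma$ is a union of at most two lines or closed half-lines. A quadratic function has at most one strict local minimizer on each of them, a contradiction.

In the second case, $\Gamma$ is an ellipse, a parabola or one branch of a hyperbola. In suitable affine coordinates it is parametrized by

$$(\cos\tau,\sin\tau),\qquad(\tau,\tau^2)\qquad\text{or}\qquad(e^\tau,e^{-\tau}).$$

Then $f|_\Gamma$ is, respectively, a trigonometric polynomial of degree at most two, a polynomial of degree at most four, or a combination of $e^{j\tau}$ with $|j|\le2$. It is not constant, so it has at most four critical points on $\Gamma$. But three strict local minima on a connected curve require at least five. This proves (1).

*Part 2.* We first eliminate the equality constraints, which does not increase $n$. Call a bounded open set $U$ a *trap* if there is $d^0\in X\cap U$ with $f(d^0)<f(d)$ for all $d\in X\cap\partial U$.

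Finitely many strict local minimizers lie in disjoint traps, namely small balls. A sublevel set is closed and semialgebraic, so it has finitely many components. Small neighbourhoods of its bounded components are also disjoint traps. It therefore suffices to bound the size of a finite family of disjoint traps.

Replace $b$ by $b+\Delta b$ and $a_i$ by $a_i+\Delta a_i$, where $\Delta a_i\in\operatorname{int}(\mathcal K_i)$. Each $d^0$ stays feasible. We claim that, for small perturbations, the new objective attains its minimum over the new feasible part of $\overline U$ inside $U$. If not, a limit of boundary minimizers would give $d\in X\cap\partial U$ with $f(d)\le f(d^0)$. Thus every trap contains a local minimizer of the perturbed problem.

Split each cone into the strata $\operatorname{int}(\mathcal K_i)$, $\operatorname{bd}^+(\mathcal K_i)$ and $\{0\}$. By parametric transversality, for almost all $(a_i)$ the map $d\mapsto(A_id+a_i)_i$ is transversal to every product of strata. For such $(a_i)$ and almost all $b$, the restriction of $f$ to each of the resulting preimage manifolds has only nondegenerate critical points; see [6, Chapters 1 and 2]. We choose the perturbation to have both properties. Every local minimizer is then one of these critical points.

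Fix a product with exactly $j$ strata of type $\operatorname{bd}^+$. The strata $\{0\}$ restrict $d$ to an affine space of dimension $n'\le n$. In that space, the manifold is an open part of the zero set of the $j$ quadratics

$$F_i(d)=\tfrac12(A_id+a_i)^\top R_i(A_id+a_i),$$

whose gradients are independent along it. Each critical point gives a nonsingular solution $(d,\kappa)\in\mathbb R^{n'}\times\mathbb R^j$ of

$$\nabla f(d)=\sum_i\kappa_i\nabla F_i(d),\qquad F_i(d)=0.$$

This system has $n'$ equations of bidegree at most $(1,1)$ and $j$ equations of bidegree at most $(2,0)$. By the multihomogeneous Bézout theorem [10], the number of its isolated complex solutions is at most the coefficient of $y_1^{n'}y_2^j$ in $(y_1+y_2)^{n'}(2y_1)^j$. This coefficient is $2^j\binom{n'}j$.

There are at most $\binom lj2^{l-j}$ products with the given $j$. Hence the number of traps is at most

$$\sum_{j=0}^l\binom lj2^{l-j}\,2^j\binom nj=2^l\binom{n+l}l .$$

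*Part 3.* Take the data of Lemma 3.2, and write $y=(t,x)$ and $y^\nu=(t_\nu,x^\nu)$. Call $\nu$ *low* if $\gamma_\nu<-1$ and *high* otherwise. There are at least $k^l$ low indices, and there is a high index between any two of them.

For small $\delta>0$, put

$$\tilde q_1=q_1+\delta\|y\|^2,\qquad \tilde q_i=q_i+\delta\|y\|^2-\sqrt\delta\quad(i=2,\dots,l).$$

These functions are strongly convex, so $\widetilde X=\{y\mid\tilde q_i(y)\le0,\ i=1,\dots,l\}$ is compact. On $\widetilde X$ we have $q_i\le\sqrt\delta$ for all $i\ge1$. If $\nu$ is high and $\delta$ is small, Lemma 3.2(ii) gives

$$q_0\ge\gamma_\nu-\sqrt\delta\sum_i\lambda_i^\nu>-1\qquad\text{on }\widetilde X\cap\{t=t_\nu\}.$$

Let $\nu$ be low. Since $\partial q_1/\partial x_1\equiv1$, we can change the coordinate $x_1$ of $y^\nu$ by $O(\delta)$ to obtain a point $\tilde y^\nu$ with $\tilde q_1(\tilde y^\nu)=0$. For small $\delta$,

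$$q_0(\tilde y^\nu)<-1,\qquad\tilde q_i(\tilde y^\nu)=O(\delta)-\sqrt\delta<0\quad(i\ge2).$$

Fix such a $\delta$, and choose $\Lambda>0$ so large that $\tilde q_0=q_0-\Lambda\tilde q_1$ is strongly concave. Then $\tilde q_0\ge q_0$ on $\widetilde X$, with equality at each $\tilde y^\nu$. A further small decrease of the coordinate $x_1$ makes $\tilde y^\nu$ strictly feasible. We have thus arranged two properties:

(a) for each high $\nu$, we have $\tilde q_0>-1$ on $\widetilde X\cap\{t=t_\nu\}$;

(b) for each low $\nu$, the hyperplane $t=t_\nu$ contains a strictly feasible point with $\tilde q_0<-1$.

By compactness, both properties survive when a small linear function is added to $\tilde q_0$ and small constants are added to $\tilde q_1,\dots,\tilde q_l$.

We now use the genericity theorem of Spingarn and Rockafellar [13]. For smooth data and almost all perturbations of this kind, every local minimizer satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition. Fix a small perturbation with this property.

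The hyperplanes $t=t_\nu$ with $\nu$ high cut the space into slabs and two half-spaces. By (b), at least $k^l$ of these pieces contain a feasible point with objective value below $-1$. By (a), the sublevel set at level $-1$ misses the cutting hyperplanes. Hence it has at least $k^l$ components.

In each of these pieces, the minimum over the compact feasible part of its closure is less than $-1$. It is therefore attained away from the cutting hyperplanes. This gives $k^l$ local minimizers, and they satisfy nondegeneracy and Assumptions (A) by Remark 3.1.

Each constraint describes an ellipsoid, because it is strongly convex and strictly feasible. An affine change of variables turns the objective into $-\frac12\|d\|^2$ plus a constant. This proves (3).

*Part 4.* Let $2\le l\le n$. By (2),

$$N(n,l)\le\Big(\frac{2e(n+l)}l\Big)^l\le\Big(\frac{11n}l\Big)^l.$$

If $n<11l$, the lower bound in (1.2) is less than one, and there is nothing to prove. Otherwise put $k=\lfloor n/(11l)\rfloor$, so that $k\ge n/(22l)$. Since

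$$(l+2)(3k+2)+2\le 2l\cdot5k+lk=11lk\le n,$$

statement (3) applies and gives the lower bound. $\square$

## 4. Applications

We first consider the CDT subproblem

$$\min_{d\in\mathbb R^n}\ b^\top d+\tfrac12d^\top Hd\quad\text{s.t.}\quad\|d\|\le\Delta,\quad\|Ad+a\|\le\varrho.\tag{4.1}$$

**Theorem 4.1.** *Problem (4.1) has at most $2(n+1)(n+2)$ strict local minimizers. For every $n\ge22$, there is an instance with at least $\lfloor(n-10)/12\rfloor^2$ strict local minimizers satisfying Assumptions (A).*

*Proof.* Apply Theorem 3.1 with $l=2$, for which (3.1) reads $n\ge12k+10$. An affine change of variables turns $E_1$ into a ball centred at the origin. $\square$

Next we return to the SQP-type method. For a nonlinear problem $\min\{F(x)\mid A_ix+a_i\in\mathcal K_i,\ i=1,\dots,l\}$, the subproblem at $x$ with the exact Hessian is

$$
\begin{aligned}
\min_d\quad&\nabla F(x)^\top d+\tfrac12d^\top\nabla^2F(x)d\\
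\text{s.t.}\quad&A_i(x+d)+a_i\in\mathcal K_i,\quad i=1,\dots,l.
\end{aligned}\tag{4.2}
$$

The methods in [7], [16] use a positive definite matrix here. The next result shows how many unwanted solutions the exact Hessian can introduce, even near a regular solution.

**Theorem 4.2.** *Let $l\ge2$, $k\ge1$, and let (3.1) hold. There is a problem of the above form with quartic $F$ and a unique global minimizer $x^*$ that has the following properties.*

(1) *Nondegeneracy, strict complementarity and the weak second-order sufficient condition hold at $x^*$.*

(2) *For every $x$ near $x^*$, the subproblem (4.2) has at least $k^l$ strict local minimizers. Of these, $k^l-1$ stay bounded away from zero as $x\to x^*$.*

*Proof.* Let $d^1,\dots,d^{k^l}$ be the minimizers in Theorem 3.1(3). Keep the constraints of (3.2), and put

$$x^*=d^1,\qquad F(x)=-\tfrac12\|x\|^2+\Lambda\|x-x^*\|^4.$$

The point $x^*$ is a strict local minimizer of (3.2), and the feasible set is compact. So $x^*$ is the unique global minimizer of $F$ for large $\Lambda$.

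The quartic term does not change the first two derivatives at $x^*$, which gives (1). It also follows that (4.2) at $x=x^*$ is a translate of (3.2), up to a constant in the objective. Its data depend continuously on $x$. By Remark 3.2, for $x$ near $x^*$ it has strict local minimizers close to the points $d^j-x^*$. This gives (2). $\square$

The last application concerns equations. Lerario [8] proved that, for fixed $l$, an intersection of $l+1$ real quadrics in projective $n$-space has total Betti number $O(n^l)$. We show that connected components alone attain this order. For $l=2$ the order $n^2$ is due to [4].

**Theorem 4.3.** *Fix $l\ge2$. As $n\to\infty$, the largest number of connected components of a compact set defined in $\mathbb R^n$ by $l+1$ quadratic equations has order $n^l$.*

*Proof.* A compact affine zero set is open and closed in the zero set of the homogenized equations. So the upper bound follows from [8].

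For the lower bound, apply Theorem 3.1(3) in dimension $n-l-1$, with the largest $k$ allowed by (3.1). This $k$ has order $n$. Write the ellipsoids as $\{q_i\le0\}$, and let $\{d\in X\mid f(d)\le\gamma\}$ be the sublevel set with at least $k^l$ components. The equations

$$f(d)-\gamma+z_0^2=0,\qquad q_i(d)+z_i^2=0\quad(i=1,\dots,l)$$

define a compact subset of $\mathbb R^n$. It projects continuously onto that sublevel set, so it has at least $k^l$ components. $\square$

## 5. Final remarks

A QSOCP with one cone has at most two strict local minimizers. With $2\le l\le n$ cones, the maximum is determined by (1.2) up to an absolute constant factor per cone. The regularity assumptions of the sensitivity theorem do not reduce this order, and neither does the restriction to ellipsoids and a concave objective.

We have not tried to optimize the constants. In particular, the leading constant for the CDT subproblem remains open. The minimizers that we construct are not claimed to be global. The construction uses widely separated scales, and we give no bound on the conditioning of its data. It would be interesting to know how many local minimizers a well-conditioned QSOCP can have.

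## 6. Appendix: Proofs of Proposition 2.1(2) and (3)

*Proof of Proposition 2.1(2).* For $u>0$,

$$\varphi''(u)=2\int_0^\infty\frac{m(\tau)\,d\tau}{(\tau+u)^3},$$

where $m(\tau)=1$ for $\varphi=-\log u$, and $m(\tau)=\frac2{3\pi}\tau^{3/2}$ for $\varphi=\frac23u^{3/2}$. The second case follows from

$$\int_0^\infty\frac{\tau^{3/2}}{(\tau+u)^3}\,d\tau=B\big(\tfrac52,\tfrac12\big)u^{-1/2}=\frac{3\pi}8u^{-1/2}.$$

Put $v=u-1$ and $y=(1+\tau)^{-1}$. Let $\pi_*$ be the image of the measure $m(\tau)(1+\tau)^{-3}d\tau$ under $\tau\mapsto y$. It is a finite measure with positive density on $(0,1)$, and

$$\varphi''(1+v)=2\int_0^1(1+yv)^{-3}\,d\pi_*(y).$$

The $p$-point Gauss rule for $\pi_*$ has distinct nodes $y_i\in(0,1)$ and positive weights $\pi_i$, and is exact for polynomials of degree less than $2p$ [14, Chapter III]. The coefficient of $v^j$ in $(1+yv)^{-3}$ is a constant multiple of $y^j$. Hence

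$$
\varphi''(1+v)=2\sum_{i=1}^p\frac{\pi_i}{(1+y_iv)^3}+O(v^{2p})
=2\sum_{i=1}^p\frac{\omega_i}{(\tau_i+u)^3}+O(v^{2p}),
$$

where $\tau_i=y_i^{-1}-1>0$ and $\omega_i=\pi_iy_i^{-3}>0$. Integrating twice from $u=1$ proves the assertion. $\square$

*Proof of Proposition 2.1(3).* With $v=u-1$ and $y_i=(1+\tau_i)^{-1}$, we have

$$\frac1{\tau_i+u}=\sum_{j\ge0}(-1)^jy_i^{\,j+1}v^j\qquad(|v|\le\tfrac12).$$

The $y_i$ are distinct and nonzero. So matching the first $p$ Taylor coefficients of $\psi$ is a nonsingular real Vandermonde system for $e_1,\dots,e_p$. By Cauchy's estimates its right-hand side is $O(\eta)$, and thus $e_i=O(\eta)$.

The difference $\sum_ie_i/(\tau_i+u)-\psi(u)$ is holomorphic and $O(\eta)$ on the disc, and it vanishes to order at least $p$ at $u=1$. The Schwarz lemma gives the bound $O(\eta|u-1|^p)$. $\square$
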